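\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Short Proof of a Stabilization Theorem for Uncertain
PWA Systems, and the Infeasibility of its Printed LMIs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Nair and St\"urz gave Linear Matrix Inequalities (LMIs) certifying
exponential stability and an input bound for Piecewise-Affine (PWA) systems
in Difference-of-Convex (DC) form, with polytopic uncertainty and matching
offsets. We prove their theorem, with its misprints corrected, by evaluating
quadratic forms at explicit vectors. One substitution removes all the slack
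variables, so no matrix elimination lemma is needed. A second substitution
shows that the printed LMIs have no solution. The direct proof does not use
this fact, and its stability argument is given under weaker hypotheses that
can be satisfied.
\end{abstract}

\section{Introduction}
An uncertain discrete-time PWA system in DC form evolves according to
\begin{align}\label{eq:dyn}
x(t+1)={}&Ax(t)+Bu(t)\nonumber\\
&+\gamma(W(t),x(t))-\eta(W(t),x(t)),
\end{align}
where $x(t)\in\mathbb{R}^n$, $u(t)\in\mathbb{R}^m$, and the entries of
$\gamma$ and $\eta$ are maxima of affine functions with coefficients $W(t)$.
Continuous PWA maps on convex polytopes have such decompositions
\cite{hempel}. A change in $W(t)$ moves the partition of the state space as
well as the affine pieces.

Nonsmooth systems can be analysed without listing their pieces, by
describing the nonlinearity through complementarity conditions. This was
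done for saturations in \cite{primbs}, for PWA systems in \cite{groff}, for
contact models in \cite{aydinoglu} and for step nonlinearities in
\cite{ferrante}. Nair and St\"urz \cite{ns} applied the idea to
\eqref{eq:dyn}. Their Theorem~1 states that a solution of certain LMIs
yields an exponentially stabilizing policy that respects an input bound.
Their proof is the only one known to us. It develops growth estimates for
$\gamma$ and $\eta$, and it removes three slack matrices by means of a
matrix AM--GM inequality, a Schur complement, Young's inequality and the
reciprocal projection lemma (see \cite{caverly}).

In this article, we replace these four elimination steps by one
substitution. We replace the growth estimates by the fact that a zero of a
positive semidefinite form lies in its kernel, which also closes a gap in
the original argument (Remark~\ref{rem:gap}). The lifting, the multipliers,
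the shift of the offsets and the Lyapunov function are those of \cite{ns}.
Restricting an LMI to vectors on which its slack variables cancel is a
standard device: it is the elementary direction of Finsler's lemma and of
the projection lemma \cite{oliveira,meijer}. The new ingredients are the
particular substitution and the derivation of the upper Lyapunov bound.

We also show that the LMIs printed in \cite{ns} are inconsistent
(Proposition~\ref{prop:inf}). The theorem is thus vacuously true, and those
few lines are a complete proof on their own. Since they say nothing about
stability, we give the direct proof first and keep it independent of them.

Sections~\ref{sec:not} and~\ref{sec:pf} fix the notation and the model, and
Section~\ref{sec:lift} introduces the lifted vectors.
Section~\ref{sec:main} contains both proofs. Section~\ref{sec:ex} shows that
the hypotheses of our stability lemma can be met.

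\section{Notation}\label{sec:not}
We write $\Vert\cdot\Vert$ for the Euclidean norm and its induced matrix
norm, $(a,b,\dots)$ for a stacked column vector, $\mathbf{1}$ for the vector
of ones and $e_1$ for the first coordinate vector. Maxima of vectors are
taken entry by entry. We put $\text{He}(M)=(M+M^\top)/2$, and $\star$ marks
a block determined by symmetry. To \emph{evaluate} $M\succeq0$ at $v$ means
to deduce $v^\top Mv\geq0$.

\section{Problem Formulation}\label{sec:pf}
The matrix $W$ collects the coefficients $E_j,H_l\in\mathbb{R}^{n\times n}$
and $d_j,f_l\in\mathbb{R}^n$ of
\begin{align*}
\gamma(W,x)&=\max_{1\leq j\leq\alpha}(E_jx+d_j),\\
\eta(W,x)&=\max_{1\leq l\leq\beta}(H_lx+f_l).
\end{align*}

\begin{assumption}\label{as:unc}
For all $t\geq0$, $W(t)$ belongs to the polytope
$\mathcal{W}=\text{conv}\{W^k\}_{k=1}^{n_V}$.
\end{assumption}
\begin{assumption}\label{as:match}
The offsets of each vertex $W^k$ match:
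$\max_jd_j^k=\max_lf_l^k=:d_*^k$.
\end{assumption}

As in \cite{ns}, the policy and the LMIs refer to the data obtained by
subtracting $d_*^k$ from every offset of $W^k$. At a convex combination
$\sum_kv_kW^k$ this subtracts $\sum_kv_kd_*^k$ from both $\gamma$ and
$\eta$, so \eqref{eq:dyn} is unchanged. We use the shifted data from now on.
Hence
\begin{equation}\label{eq:zero}
\gamma(W^k,0)=\eta(W^k,0)=0,\qquad k=1,\dots,n_V.
\end{equation}
In \cite{ns} the sequence $W(t)$ is i.i.d.\ and the state lies in a convex
set $\mathcal{X}$. We need neither restriction.

\section{Lifted Vectors and Multipliers}\label{sec:lift}
Let $\gamma_j=\max_{i\leq j}(E_ix+d_i)$ and
$\eta_l=\max_{i\leq l}(H_ix+f_i)$. The \emph{lifted vector} of $(W,x)$ is
\[
\chi(W,x)=(1,x,\gamma_1,\dots,\gamma_\alpha,\eta_1,\dots,\eta_\beta).
\]
An arbitrary vector of the same size is written
$\chi=(s,x,g_1,\dots,g_\alpha,h_1,\dots,h_\beta)$.

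A \emph{multiplier} is a symmetric matrix $\Sigma(W)$, affine in $W$, such
that
\[
\chi(W,x)^\top\Sigma(W)\chi(W,x)\geq0
\quad\forall W\in\mathcal{W},\ x\in\mathbb{R}^n.
\]
We call it \emph{exact} if equality always holds.

The multipliers of \cite{ns} are built from the matrices given by
\begin{align*}
&G_{\gamma1}\chi=s\mathbf{1},\qquad
G_{\gamma j}\chi=g_j-g_{j-1}\quad(j\geq2),\\
&\bar G_{\gamma j}(W)\chi=g_j-E_jx-d_js\quad(j\geq1),
\end{align*}
and from $G_{\eta l},\bar G_{\eta l}(W)$, defined likewise with $h,H,f$. Let
$i$ run through the labels $\gamma1,\dots,\gamma\alpha,\eta1,\dots,
\eta\beta$. Call a family $N=(N_i)$ of $n\times n$ matrices
\emph{admissible} if each $N_i$ is a diagonal matrix plus an entrywise
non-negative matrix, and put
\begin{equation}\label{eq:mult}
\Sigma_N(W)=\text{He}\Big(\sum_iG_i^\top N_i\bar G_i(W)\Big).
\end{equation}
This is a multiplier. Indeed, at $\chi=\chi(W,x)$ we have
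$\bar G_i(W)\chi=0$ for $i=\gamma1,\eta1$. For the other labels, $G_i\chi$
and $\bar G_i(W)\chi$ are non-negative and have disjoint supports, because
the maximum of two numbers dominates both and equals one of them. Thus only
the off-diagonal entries of $N_i$ contribute, and these are non-negative.

\section{Certification of Stabilizing PWA Policies}\label{sec:main}
Given an observation matrix $C$, a gain $K$ and a symmetric matrix $P$ of
order $1+3n$, the policy and the Lyapunov candidate are
\begin{align}
u(W,x)&=KC\chi(W,x),\label{eq:pol}\\
\mathcal{V}(W,x)&=\chi(W,x)^\top\Pi\,\chi(W,x),\nonumber
\end{align}
where $\Pi=S_\lambda^\top PS_\lambda$ and
$S_\lambda\chi=(s,x,g_\alpha,h_\beta)$. Define $X$ by $X\chi=x$. For
$z=(\chi,g^+,h^+)$, with $g^+\in\mathbb{R}^{n\alpha}$ and
$h^+\in\mathbb{R}^{n\beta}$, define $Sz=\chi$ and
\[
S^+z=(s,\ Ax+g_\alpha-h_\beta+BKC\chi,\ g^+,\ h^+).
\]
We first prove stability from inequalities without slack variables, and then
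reduce the LMIs of \cite{ns} to these.

\subsection{Stability without Slack Variables}
\begin{lemma}\label{lem:stab}
Let Assumptions~\ref{as:unc} and~\ref{as:match} hold, and let $\rho_1>0$,
$\theta\in(0,1)$ and $P_{11}=0$. Let $\Sigma,\tilde\Sigma,\Sigma^+$ be
multipliers, with $\Sigma$ exact. Suppose that for all vertices $W,W'$ of
$\mathcal{W}$,
\begin{align}
&R(W):=\Pi-\rho_1X^\top X-\Sigma(W)\succeq0,\label{eq:R}\\
&S^\top\big(\theta\Pi-\tilde\Sigma(W)\big)S
\succeq S^{+\top}\big(\Pi+\Sigma^+(W')\big)S^+.\label{eq:red}
\end{align}
Then there is a constant $\kappa$ such that every solution of
\eqref{eq:dyn} under the policy \eqref{eq:pol} satisfies
\begin{equation}\label{eq:ges}
\Vert x(t)\Vert\leq\kappa\,\theta^{t/2}\Vert x(0)\Vert\quad\forall t\geq0.
\end{equation}
\end{lemma}
\begin{proof}
Both inequalities are affine in $(W,W')$, so they hold on
$\mathcal{W}\times\mathcal{W}$. Let $x^+$ be the closed-loop successor of
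$x$ under $W$. Evaluate \eqref{eq:R} at $\chi=\chi(W,x)$, and \eqref{eq:red}
at the vector $z$ with $Sz=\chi$ and $S^+z=\chi(W',x^+)$. This gives
\begin{align}
&\mathcal{V}(W,x)-\rho_1\Vert x\Vert^2=\chi^\top R(W)\chi\geq0,
\label{eq:low}\\
&\mathcal{V}(W',x^+)\leq\theta\,\mathcal{V}(W,x).\label{eq:dec}
\end{align}

By \eqref{eq:zero}, $\mathcal{V}(W^1,0)=P_{11}=0$. The successor of $0$
under $W^1$ therefore satisfies
$\rho_1\Vert x^+\Vert^2\leq\mathcal{V}(W',x^+)\leq0$. So it equals $0$, and
$\mathcal{V}(W',0)=0$ for every $W'\in\mathcal{W}$. Since $R(W)\succeq0$,
\eqref{eq:low} now gives $R(W)\chi(W,0)=0$ for every $W\in\mathcal{W}$.
With $\delta=\chi(W,x)-\chi(W,0)$, it follows that
\[
\mathcal{V}(W,x)=\rho_1\Vert x\Vert^2+\delta^\top R(W)\delta
\leq\rho_2\Vert x\Vert^2.
\]
Here $\rho_2$ is independent of $W$ and $x$, because $R$ is bounded on
$\mathcal{W}$ and each entry of $\chi(W,\cdot)$ is a maximum of affine
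functions with uniformly bounded slopes. Iterating \eqref{eq:dec} yields
$\rho_1\Vert x(t)\Vert^2\leq\theta^t\rho_2\Vert x(0)\Vert^2$.
\end{proof}

\subsection{The Main Theorem}
For admissible families $\tilde N,N^+$ and a scalar $\theta$, put
\begin{align*}
Z^k&=S^\top\big(\theta\Pi-\Sigma_{\tilde N}(W^k)\big)S,\\
U^q&=S^{+\top}\big[\,S_\lambda^\top\ \cdots\ G_i^\top\ \
\bar G_i(W^q)^\top\ \cdots\big],\\
Y&=\text{blkdiag}\Big(P,\dots,
\begin{bmatrix}0&N_i^+\\\star&0\end{bmatrix},\dots\Big),
\end{align*}
where the displayed blocks are repeated for each label $i$. Multiplying out,
\begin{equation}\label{eq:UYU}
U^qYU^{q\top}=S^{+\top}\big(\Pi+2\Sigma_{N^+}(W^q)\big)S^+.
\end{equation}

\begin{theorem}[Nair and St\"urz]\label{thm:main}
Let Assumptions~\ref{as:unc} and~\ref{as:match} hold. Let $\rho_1>0$,
$\rho_3\in(0,1)$ and $\theta=1-\rho_3$, and let the input set $\mathcal{U}$
contain $\{u:u^\top Q_uu\leq1\}$, where $Q_u\succ0$. Suppose that a
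symmetric $P$ with $P_{11}=0$, a gain $K$, matrices $T,V$, a diagonal $J$
and admissible families $N,\bar N,\tilde N,N^+$ satisfy
\begin{align}
\Pi-\rho_1X^\top X-\Sigma_N(W^k)&\succeq0,\label{eq:pos}\\
e_1e_1^\top-(KC)^\top Q_uKC-\Sigma_{\bar N}(W^k)&\succeq0,\label{eq:inp}\\
\begin{bmatrix}
Z^k&V&U^q&V\\
\star&T+T^\top-Y&0&T^\top\\
\star&\star&J&0\\
\star&\star&\star&2I-J
\end{bmatrix}&\succeq0\label{eq:big}
\end{align}
for all $k,q=1,\dots,n_V$. Then the origin of \eqref{eq:dyn} under the
policy \eqref{eq:pol} is exponentially stable in the sense of
\eqref{eq:ges}, and $u(W,x)\in\mathcal{U}$ for all $W\in\mathcal{W}$ and
$x\in\mathbb{R}^n$.
\end{theorem}
\begin{proof}
\emph{1) Input bound.} Being affine in $W^k$, \eqref{eq:inp} extends to all
$W\in\mathcal{W}$. Evaluating it at $\chi(W,x)$ gives
$1-u^\top Q_uu\geq0$.

\emph{2) Slack variables.} With $y=U^{q\top}z$, the quadratic form of
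\eqref{eq:big} at $(z,a,b,c)$ is
\begin{align}\label{eq:form}
&z^\top Z^kz-a^\top Ya+2(V^\top z+Ta)^\top(a+c)\nonumber\\
&\quad+2(y^\top b+c^\top c)+(b^\top Jb-c^\top Jc).
\end{align}
Take $(a,b,c)=(y,-y,-y)$. The last three terms vanish, leaving
$z^\top Z^kz\geq y^\top Yy$ for every $z$. By \eqref{eq:UYU}, this is
\eqref{eq:red} with $\tilde\Sigma=\Sigma_{\tilde N}$ and
$\Sigma^+=2\Sigma_{N^+}$.

\emph{3) Exactness of $\Sigma_N$.} Suppose that $N_{\gamma j}\neq0$ for some
$j\geq2$, and take the least such $j$. On vectors with $s=0$ and $x=0$, the
block $g_{j-1}$ enters the form of \eqref{eq:pos} only through the term
$g_{j-1}^\top N_{\gamma j}g_j$. Indeed, $S_\lambda$ omits this block, and
the preceding summand of \eqref{eq:mult} vanishes (by minimality if $j>2$,
and because $s=0$ if $j=2$). Fix $g_j$ with $N_{\gamma j}g_j\neq0$. The form
is then a non-constant affine function of $g_{j-1}$, so it takes negative
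values, a contradiction. The same argument applies to $\eta$. Only the
summands $\gamma1$ and $\eta1$ remain, and they vanish at lifted vectors.

Lemma~\ref{lem:stab} with $\Sigma=\Sigma_N$ completes the proof.
\end{proof}

\begin{rem}\label{rem:read}
The hypotheses above are (13)--(16) of \cite{ns}, with each sum $D+M$ there
written as one matrix $N_i$. We dropped the outer factors $S$ from (13) and
(15), which changes nothing because $S$ is onto. Three misprints are
resolved as follows.
\begin{enumerate}
\item The gain is missing from (15). We restore it as it is used in the
proof in \cite{ns}.
\item The vectors $G_{\gamma1}\chi$ and $G_{\eta1}\chi$ are printed as
$I_n$. We read $\mathbf{1}$, following Proposition~1 of \cite{ns}.
\item As the dimensions require, $S_\lambda$ acts on $\chi$, and
$S^\top P^*S$ in (16) stands for $S^\top\Pi S$.
\end{enumerate}
\end{rem}

\begin{rem}\label{rem:gap}
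In \cite{ns}, the bound $\mathcal{V}\leq\rho_2\Vert x\Vert^2$ is deduced
from $P_{11}=0$ and the estimates
$\Vert\gamma\Vert\leq C_\gamma\Vert x\Vert$,
$\Vert\eta\Vert\leq C_\eta\Vert x\Vert$. That deduction omits the linear
terms coming from the first row of $P$. The estimates can also fail between
vertices. For $n=1$, let $\gamma=\eta=\max\{d_1,d_2\}$, with vertices
$(d_1,d_2)=(0,-1)$ and $(-1,0)$. At their midpoint, $\gamma(W,0)=-1/2$. The
kernel argument in Lemma~\ref{lem:stab} avoids both problems.
\end{rem}

\subsection{Infeasibility of the Printed LMIs}
\begin{prop}\label{prop:inf}
Under Assumption~\ref{as:match}, with $\tilde N$ admissible, inequality
\eqref{eq:big} has no solution with $P_{11}=0$, for any pair $k,q$.
\end{prop}
\begin{proof}
Choose $z$ with $Sz=\chi(W^k,0)$. By \eqref{eq:zero} and the multiplier
property, $z^\top Z^kz\leq\theta P_{11}=0$. The first entry of
$y=U^{q\top}z$ is $1$, so $y\neq0$. At $(z,0,-\varepsilon y,0)$ the form
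\eqref{eq:form} is at most
$-2\varepsilon\Vert y\Vert^2+\varepsilon^2y^\top Jy$, which is negative for
small $\varepsilon>0$.
\end{proof}

This argument uses neither \eqref{eq:inp} nor the choice of $G_{\gamma1}$
and $G_{\eta1}$. It therefore proves Theorem~1 of \cite{ns} however the
first two misprints in Remark~\ref{rem:read} are resolved. It concerns the
printed inequalities only; we do not know which ones were implemented for
the simulations in \cite{ns}.

\section{Example}\label{sec:ex}
The proof of Theorem~\ref{thm:main} uses \eqref{eq:big} only through its
consequence \eqref{eq:red}. We check on a scalar system that the hypotheses
of Lemma~\ref{lem:stab} are consistent.

\subsection{System Model}
Take $A=1/2$, $B=1$ and, for $w\in[3/4,1]$,
\[
\gamma=\max\{-1,wx\},\qquad\eta=\max\{0,wx-1\}.
\]
Both functions vanish at $x=0$. Their difference is $wx$ saturated to
$[-1,1]$, with uncertain breakpoints $\pm1/w$. Without control the origin is
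unstable, since the slope there is $1/2+w>1$.

\subsection{Certificates}
Let $P=\text{diag}(0,1,0,0)$, $\rho_1=1$, $\theta=1/4$ and
$\Sigma=\Sigma^+=0$, so that \eqref{eq:R} holds with equality. Write
$\sigma=g_2-h_2$.

For the policy $u=-\sigma$, which takes values in $[-1,1]$, the state block
of $S^+z$ is $x/2$. Hence \eqref{eq:red} holds with $\tilde\Sigma=0$.

For the policy $u=-x$, that block is $\sigma-x/2$, and
\[
\tfrac14x^2-(\sigma-x/2)^2=\sigma(x-\sigma).
\]
At lifted vectors $\sigma$ lies between $0$ and $x$, so the right-hand side
defines a multiplier $\tilde\Sigma$. This is the classical sector condition,
which is not of the special form \eqref{eq:mult}. With it, \eqref{eq:red}
again holds with equality.

\section{Conclusion}
We proved the stabilization theorem of \cite{ns} by evaluating its LMIs at
explicit vectors. The vector $(z,y,-y,-y)$ removes the slack variables, and
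a kernel argument supplies the upper Lyapunov bound. The vector
$(z,0,-\varepsilon y,0)$ shows that the printed LMIs are infeasible. The
conditions of Lemma~\ref{lem:stab} can be satisfied and certify a given
gain. They are not jointly linear in $P$ and $K$, and we do not claim a
convex synthesis procedure.

\end{document}
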